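# Exploration vs Exploitation vs Catastrophes: Optimal Regret Begins at Two Strikes per Arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MIN bandit algorithm of Galichet, Sebag and Teytaud plays the arm whose lowest reward is highest. It therefore collects from each arm at most one *catastrophe*, a reward lower than anything the best arm can produce. This paper asks how many catastrophes must be accepted in order to have optimal regret as well. When the best arm stochastically dominates the others, the threshold is two per arm. Any expected budget $c>2$ allows the optimal regret constant on all instances, and no budget $c<2$ does. Between 1 and 2, the price of safety is an extra logarithmic term. Its order is determined on the whole interval, and its exact constant as $c$ goes to 1. If the best arm only has the best conditional value at risk at every level, each finite budget leads to almost linear regret on some instance.

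## 1 Introduction

Multi-armed bandit algorithms are usually compared through the constant in front of their logarithmic regret (Lai and Robbins, 1985). In hazardous applications a second quantity matters: how often learning causes an outcome that the best action would never have caused. Such an outcome is called a catastrophe here. An algorithm that keeps exploring every arm suffers infinitely many of them, if they can occur at all.

Motivated by energy management, Galichet et al. (2013) studied MIN, the max-min limit of their risk-aware MaRaB algorithm. They bounded its regret when the best arm also has strictly the highest essential infimum. MIN has a further property, which holds on every trajectory: it never replays an arm after a catastrophe. On the other hand, its regret can be linear when two arms share the same infimum, even if one of them is better at every quantile.

This paper determines how much of that safety must be given up to obtain optimal regret. The setting is the one where risk and return do not conflict, in the sense that one arm stochastically dominates the others (section 2). Let $c$ be the expected number of catastrophes allowed per arm over an infinite horizon, and let $C^*$ be the optimal regret constant without this constraint. The answer is as follows.

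| Budget | Best regret |
|---|---|
| $c>2$ | $(C^*+o(1))\log T$ on every instance |
| $1<c<2$ | logarithmic, with an excess constant of order $\log\frac1{c-1}$ on regular instances with comparable lower tails |
| $c\le1$ | no policy is uniformly good |

The number two has a simple origin. Suppose that two arms have comparable lower tails. A given reward of the better arm falls below $t$ rewards of its rival with probability of order $1/t$. A policy that holds one such reward against the arm thus pays $\sum_{t\le T}1/t\approx\log T$. Two such rewards have probability of order $1/t^2$, which is summable. The lower bound shows that no use of the other observations avoids the first cost.

Section 3 presents the TwoStrike algorithm. Section 4 analyzes it and proves the matching lower bounds. Examples are worked out in section 5, and section 6 lists what remains open.

## 2 State of the art

This section fixes the notation and then reviews the closest results.

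### 2.1 Formal background

There are $K\ge2$ arms, with laws $\nu_i$ on $[0,1]$, distribution functions $F_i$ and means $\mu_i$. The successive rewards $X_{i,1},X_{i,2},\dots$ of each arm are drawn independently in advance. Let $n_{i,t}$ be the number of pulls of arm $i$ in the first $t$ rounds, and let $\hat a_i(n)=\min_{r\le n}X_{i,r}$. Policies may be randomized and do not know the horizon.

Write $P\succeq Q$ if the distribution function of $P$ is everywhere at most that of $Q$, and $P\succ Q$ if moreover $P\ne Q$. An instance is *dominated* if one of its laws, $\nu^*$, satisfies $\nu^*\succeq\nu_i$ for all $i$. The arms with law $\nu^*$ are optimal, and the others have $\Delta_i=\mu^*-\mu_i>0$. Unless otherwise stated, the instance is dominated, arm 1 is optimal and some arm is suboptimal. The instance *has a runner-up* if $\nu_1\succ\nu_2\succ\nu_k$ for all $k\ge3$. This is automatic for $K=2$.

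The regret is $\mathcal R_T=\sum_i\Delta_in_{i,T}$. A *catastrophe* is a reward in the set $Z=\{x:\nu^*([0,x])=0\}$. Almost surely, every reward of an optimal arm lies strictly above all of $Z$. A policy is

- *uniformly good* if $\mathbb E\mathcal R_T=o(T^\gamma)$ for all $\gamma>0$ on every dominated instance;
- *$c$-safe* if, on every dominated instance, the expected number of catastrophes ever collected from each arm is at most $c$.

MIN is 1-safe.

For $P\prec P'$, define
$$D(P,P')=\inf_{Q\succeq P'}\mathrm{KL}(P,Q),\qquad \tilde D(P,P')=\inf_{Q\preceq P}\mathrm{KL}(P',Q).$$
Both are positive by Pinsker's inequality, and may be infinite. With $i$ ranging over the suboptimal arms, set
$$D_i=D(\nu_i,\nu^*),\qquad C^*=\sum_i\frac{\Delta_i}{D_i},\qquad \tilde D=\min_i\tilde D(\nu_i,\nu^*).$$
The overlap of the lower tails is measured by
$$w(m)=\max_i\mathbb P\big(X_{1,1}<\hat a_i(m)\big),\qquad \theta=\lim_{m\to\infty}m\,w(m)\in[0,1].$$
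If the limit does not exist, the upper bounds below hold with $\limsup$ and the lower bounds with $\liminf$.

When there is a runner-up, it attains the extremum in both $\tilde D$ and $w$. If in addition the laws are continuous and $F_1/F_2$ has a limit at the infimum of $\nu_2$, that limit is $\theta$.

### 2.2 Related work

Risk-aware bandit algorithms mostly replace the mean by another criterion, such as mean-variance (Sani et al., 2012) or conditional value at risk (Galichet et al., 2013; Cassel et al., 2018; Baudry et al., 2021). The survival bandit of Riou et al. (2022) trades regret against the probability of exhausting a known capital. In the present paper, the level that defines a catastrophe is unknown to the learner.

The constant $C^*$ is the bound of Lai and Robbins (1985) and Burnetas and Katehakis (1996), written for dominated instances. Attaining such a constant without a safety constraint is not the contribution of this paper. Chan (2020) does so for unspecified one-parameter exponential families. Ramdas (2026) characterizes the product models in which it can be done, using a policy that screens arms with anytime-valid two-sample tests. Both policies force every arm to be sampled infinitely often, so neither is $c$-safe for any finite $c$.

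TwoStrike uses the same kind of screening. Its tests are built from soft-rank e-values (Wang and Ramdas, 2022). Other sequential tests of stochastic dominance are given by Arnold et al. (2026).

The closest precedent for the role of $\theta$ comes from sub-sampling algorithms. The quantity $w(m)$ is the one-observation case of their balance function (Baransi et al., 2014). Baudry et al. (2020) prove their algorithm optimal without forced exploration for Bernoulli, Gaussian and Poisson arms, which have $\theta=0$. They note that their sufficient condition fails for exponential arms, which have $\theta>0$. Regret tails of order $1/t$ also appear in Fan and Glynn (2021). To the best of my knowledge, the trade-off between a catastrophe budget and the regret constant has not been studied.

## 3 Overview of TwoStrike

TwoStrike combines a measure of the evidence against each arm with two rules derived from MIN.

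**Evidence.** Fix a countable, uniformly dense subset $\mathcal F$ of the continuous nonincreasing functions on $[0,1]$. For $f\in\mathcal F$ and $M\ge1$, the *bets* of type I and type II are
$$g(x;y_1,\dots,y_M)=\frac{(M+1)e^{f(x)}}{e^{f(x)}+\sum_ue^{f(y_u)}},\qquad g(x_1,\dots,x_M;y)=\frac{(M+1)e^{-f(y)}}{e^{-f(y)}+\sum_ue^{-f(x_u)}}.$$
Enumerate all bets as $g_1,g_2,\dots$ Each has a bounded logarithm.

To compare arm $i$ with arm $j$, apply $g_\rho$ to consecutive disjoint blocks of rewards, taking the $x$'s from arm $i$ and the $y$'s from arm $j$. The *score* after $n$ blocks is the sum of the $n$ values of $\log g_\rho$, minus $\log(K2^\rho)$. It is set to $-\infty$ if $n<\rho$.

The *evidence of $j$ against $i$* is the largest score over all $\rho$ and all $n$ for which the first $n$ blocks have been observed. Let $S_i$ be the maximum of 0 and of the evidence of all other arms against $i$.

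**Selection rule.** The parameters are $h\ge0$ and $\epsilon\in(0,1]$. Fix an increasing sequence $\beta_t\ge h$ with $\beta_t\sim\log t$ and $\sum_te^{-\beta_t}\le\epsilon$. For instance, take $\log t+2\log\log(t+2)$ plus a large constant.

In round $t$, arm $i$ is *active* if $S_i<\beta_t$, and *trusted* if $S_i<h$. An active arm is *eligible* unless one of the following holds:

- **Two strikes.** Two of its rewards are strictly below the lowest reward of some active arm.
- **Veto.** One of its rewards is strictly below the lowest reward of some trusted arm.

The lowest reward of an unplayed arm is $+\infty$. TwoStrike plays the eligible arm with the fewest pulls. If no arm is active, it plays any arm.

Trusted arms are active. Hence an active arm with the highest minimum, which is MIN's choice among the active arms, is always eligible. For $h=0$ no arm is trusted and there is no veto.

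## 4 Analysis

The upper bounds rely on two lemmas, one on strikes and one on evidence. They are followed by the lower bounds, and the results are assembled in Theorem 4.8.

**Lemma 4.1.** *Let $X,X'$ be two distinct draws from arms other than $\ell$, whose laws dominate $\nu_\ell$. Then*
$$\mathbb P\big(X<\hat a_\ell(m)\big)\le\frac1m,\qquad \mathbb P\big(\max(X,X')<\hat a_\ell(m)\big)\le\frac2{m^2}.$$

*Proof.* Giving $X$ and $X'$ the law $\nu_\ell$ can only increase these probabilities. Exchangeability then bounds them by $1/(m+1)$ and $1/\binom{m+2}2$. ∎

**Lemma 4.2.** *(a) For $\beta>0$, the probability that some arm $j$ with $\nu_j\preceq\nu_i$ ever gives evidence at least $\beta$ against $i$ is at most $e^{-\beta}$.*

*(b) Let $\nu_i\prec\nu_j$ and $d<D(\nu_i,\nu_j)$. For some $f\in\mathcal F$ and all large $M$, the type I bet of $j$ against $i$ has $\mathbb E\log g>d$. The same holds for type II if $d<\tilde D(\nu_i,\nu_j)$.*

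*Proof.* (a) A bet has mean 1 when all its arguments have law $\nu_j$, and it is nonincreasing in the $x$'s. Its mean is thus at most 1 when $\nu_i\succeq\nu_j$. The product over blocks is then a nonnegative supermartingale. By Ville's inequality, the score reaches $\beta$ with probability at most $e^{-\beta}/(K2^\rho)$. Sum over $\rho$ and $j$.

(b) Write $Pf=\int f\,dP$, and recall that $\mathrm{KL}(P,Q)=\sup_{f\in C[0,1]}\{Pf-Qe^f+1\}$. The set $\{Q\succeq\nu_j\}$ is convex and weakly compact. The expression in braces is continuous and affine in $Q$, and continuous and concave in $f$. Sion's minimax theorem gives
$$D(\nu_i,\nu_j)=\sup_f\inf_{Q\succeq\nu_j}\{\nu_if-Qe^f+1\}.$$

Given $f$, let $\bar f(x)=\max_{y\ge x}f(y)$, which is continuous and nonincreasing. Moving each $x$ to the first maximizer of $f$ on $[x,1]$ maps $\nu_j$ to a law $Q\succeq\nu_j$ with $Qe^f=\nu_je^{\bar f}$. The infimum is therefore at most $\nu_i\bar f-\log\nu_je^{\bar f}$. By density, some $f\in\mathcal F$ has $\nu_if-\log\nu_je^f>d$. For large $M$, Jensen's inequality gives
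$$\mathbb E\log g\ge\nu_if-\log\frac{\nu_ie^f+M\nu_je^f}{M+1}>d.$$
Type II follows by reflecting $[0,1]$ and exchanging the two arms. ∎

**Proposition 4.3.** *TwoStrike is $(1+e^{-h}+\epsilon)$-safe.*

*Proof.* While arm 1 is trusted, an arm with one catastrophe is vetoed. While arm 1 is active, an arm with two catastrophes has two strikes. The number of catastrophes from any arm is thus at most
$$1+\mathbf 1\{\text{arm 1 is ever untrusted}\}+\#\{t:\text{arm 1 is inactive in round }t\}.$$
By Lemma 4.2(a), the expectation is at most $1+e^{-h}+\sum_te^{-\beta_t}$. ∎

**Remark.** The expected number of catastrophes from arm $i$ equals $\nu_i(Z)\,\mathbb En_{i,\infty}$ when $\nu_i(Z)>0$. Galichet et al. assume that $F_i(a_i+z)\ge Az$ above the infimum $a_i$, which gives $\nu_i(Z)\ge A(a^*-a_i)$. On dominated instances where all suboptimal arms have $a_i<a^*$, any $c$-safe policy therefore has bounded regret.

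The regret analysis must control the rounds in which the optimal arms have few rewards.

**Lemma 4.4.** *(a) Suppose that some arm is active and that the played arm has $m$ rewards. Let $\ell$ be an active arm with the highest minimum. Then every eligible arm, including $\ell$, has at least $m$ rewards. Every active arm with fewer than $m$ rewards has a reward below $\hat a_\ell(m)$, and has two such rewards unless it is vetoed.*

*(b) For $b\ge1$, the probability that every optimal arm has at most $b$ rewards at the start of round $t$ is at most $C_Kb/t$, where $C_K$ depends only on $K$.*

*Proof.* Part (a) follows from the selection rule, since the minimum of every active arm is at most $\hat a_\ell(m)$.

For (b), let $m=\lceil(t-1)/K\rceil-1$. One may assume $m>b$, as the bound is otherwise trivial. In some round before $t$, an arm with $m$ rewards was played. Arm 1 was then active, except on an event of probability at most $e^{-\beta_m}\le1/m$. By (a), one of its first $b$ rewards is below $\hat a_\ell(m)$ for some $\ell\neq1$. Lemma 4.1 bounds the total probability by $Kb/m$. ∎

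**Proposition 4.5.** *For $h=0$, TwoStrike satisfies $\limsup_T\mathbb E\mathcal R_T/\log T\le C^*$. For $h>0$ and $0<d<\tilde D$, it satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E\mathcal R_T}{\log T}\le C^*+K^2\theta\Big(\frac hd+C_d\Big),\tag{1}$$
*where $C_d$ depends only on $d$ and the instance. If there is a runner-up, $K^2$ can be replaced by $\Delta_2$.*

*Proof.* **Step 1: reduction to starved rounds.** For each suboptimal $i$, fix $0<d_i<D_i$ and a type I bet with $\mathbb E\log g>d_i$. Use a common block parameter $M_0$.

Let $L$ be the least integer such that, for all $n\ge L$, the score of every optimal arm against every suboptimal $i$ after $n$ blocks is at least $d_in$. By Hoeffding's inequality, $L$ has an exponential tail. Put $v_{i,t}=\max(L,\lceil\beta_t/d_i\rceil)$.

The expected number of rounds without an active arm is at most $\epsilon$. Up to time $T$, arm $i$ is pulled at most $L+\beta_T/d_i+1$ times while it has fewer than $v_{i,t}$ rewards. At each of its other pulls it is active, so every optimal arm has fewer than $M_0v_{i,t}$ rewards.

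Let $b_t=\lceil B\log(t+1)\rceil$, with $B$ large enough that $\sum_t\mathbb P(M_0v_{i,t}>b_t)<\infty$ for all $i$. Call round $t$ *starved* if every optimal arm has at most $b_t$ rewards. Then
$$\mathbb E\mathcal R_T\le\sum_i\frac{\Delta_i\beta_T}{d_i}+O(1)+\mathbb E[\text{regret in starved rounds up to }T].\tag{2}$$

**Step 2: reduction to late rounds.** Put $b=b_T$, $m_0=\lceil\log^2T\rceil$ and $t_1=\lceil\log^3T\rceil$. By Lemma 4.4(b), the expected number of starved rounds up to $t_1$ is $O((\log\log T)^2)$.

At most $Km_0$ rounds play an arm with fewer than $m_0$ rewards. Such a round in $(t_1,T]$ can be starved only if the optimal arms have at most $b$ rewards in round $t_1$. These rounds thus contribute $O(m_0b/t_1)=O(1)$.

It remains to count the *late* rounds. These are the rounds up to $T$ in which the optimal arms have at most $b$ rewards and the played arm has $m\ge m_0$ rewards. There are at most $K$ of them for each $m$.

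Call a family of events $(N_m)_{m_0\le m\le T}$ *negligible* if $\sum_m\mathbb P(N_m)=o(\log T)$. Late rounds with count $m$ that occur on $N_m$ may be discarded. Below, $T$ is large and $\ell$ is the arm of Lemma 4.4(a).

**Step 3: a late round requires a veto.** Discard the following two events:

- Some optimal arm ever has $S_i\ge\beta_m$. This has probability at most $Ke^{-\beta_m}$.
- Among the first $b$ rewards of the optimal arms, two are below $\hat a_k(m)$ for some suboptimal $k$. This has probability $O(b^2/m^2)$ by Lemma 4.1.

In a remaining late round, the optimal arms are active and $\ell$ is suboptimal. By Lemma 4.4(a), arm 1 is the only optimal arm, it has a reward below $\hat a_\ell(m)$, and it is vetoed by a trusted arm $j\ne1$. For $h=0$ this is impossible, and letting $d_i\uparrow D_i$ in (2) proves the first claim.

**Step 4: the cost of vetoes.** For each $j\ne1$, fix a type II bet of arm 1 against $j$ with $\mathbb E\log g>d$. Use a common block parameter $M$. Let $U_{j,n}$ be the event that its score after $n$ blocks is less than $h$, and let $U_n=\bigcup_jU_{j,n}$.

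Fixing the values of two rewards affects at most two bounded increments of a score. By Hoeffding's inequality, the conditional probability of $U_n$ given any one or two specified rewards is at most $u_n$, where
$$u_n=1\ \text{ if }n<h/d,\qquad u_n=Ce^{-\kappa n}\ \text{ otherwise}.$$
Here $C,\kappa>0$ depend only on $d$ and the instance. In particular, $\sum_{n\ge1}u_n\le h/d+C_d$.

Let $n_1$ and $n_j$ be the current counts of arm 1 and of the vetoing arm.

*Case $n_j<Mn_1$.* Then $n_j<m$, so $j\ne\ell$ and the minimum of $j$ is below $\hat a_\ell(m)$. Hence there are $r\le b$ and $r'\le n_j$ with
$$X_{1,r}<X_{j,r'}<\hat a_\ell(m).$$
Since $j$ is trusted, $U_{j,\lfloor r'/M\rfloor}$ also holds. That event does not involve arm $\ell$. For fixed $j,\ell,r,r'$, the joint probability is therefore at most
$$u_{\lfloor r'/M\rfloor}\int F_1(z)\big(1-F_1(z)\big)^m\nu_j(dz).$$
Summing over $r\le b$, $r'\ge1$ and $m\ge m_0$ gives
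$$O(b)\int_{\{F_1>0\}}(1-F_1)^{m_0}\,d\nu_j=o(\log T)$$
by dominated convergence. This case is negligible.

*Case $n_j\ge Mn_1$.* Then $U_n$ holds for all $n\le n_1$. For $r\le n\le b$, the event $U_n$ involves only the first $Mb$ rewards of arm $\ell$. Conditioning on $X_{1,r}$ and using the next $m-Mb$ rewards of that arm gives, for fixed $\ell$,
$$\mathbb P\big(X_{1,r}<\hat a_\ell(m),\,U_n\big)\le u_n\,w(m-Mb).\tag{3}$$
Apply (3) with $n=r$. For each fixed $\ell$, the sum over $r$ and $m$ is at most
$$(h/d+C_d)(\theta+o(1))\log T.\tag{4}$$
There are at most $K$ choices of $\ell$ and at most $K$ rounds for each $m$. Letting $d_i\uparrow D_i$ in (2) proves (1).

**Step 5: instances with a runner-up.** The evidence given by an arm with at most $\omega$ rewards is bounded by a function of $\omega$ alone. Choose $\omega=\omega_T\to\infty$ slowly enough that this bound is less than $\beta_{m_0}$. Discard four more events:

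- The event in (3) holds for some $\ell$ and some $r\le n$ with $\omega<n\le b$. The sum over $m$ is $O(\log T)\sum_{n>\omega}nu_n=o(\log T)$.
- Some arm $k\ge3$ ever gives evidence at least $\beta_m$ against arm 2. This has probability at most $e^{-\beta_m}$.
- For some $k\ge3$, the first $b$ rewards of arms 2 and $k$ give evidence less than $\beta_T$ against $k$. By Lemma 4.2(b) and Hoeffding's inequality, this has probability $O(1/T)$ if $B$ was chosen large enough.
- Among the first $b$ rewards of arms 1 and 2, two are below $\hat a_k(m)$ for some $k\ge3$. This has probability $O(b^2/m^2)$.

In a remaining late round, the first exclusion gives $n_1\le\omega$. With the second, this shows that arm 2 is active.

Suppose that some arm $k\ge3$ is eligible. It is active and has at least $m\geq b$ rewards. By the third exclusion, arm 2 has fewer than $b$ rewards. Then $\ell\ge3$, and by Lemma 4.4(a) arms 1 and 2 each have a reward below $\hat a_\ell(m)$. This contradicts the fourth exclusion.

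Arm 2 is thus the only eligible arm, so it is played and $\ell=2$. There is at most one such round for each $m$, and it costs $\Delta_2$. The claim follows from (4). ∎

The lower bounds use two elementary facts. First, the event $\{n_{i,T}\le n\}$ depends on arm $i$ only through its first $n$ rewards, also for $T=\infty$. Second, if $\mathrm{KL}(P,Q)<y$, there is a sequence $\delta_n\to0$ such that every $[0,1]$-valued function $\phi$ of $n$ draws satisfies
$$\mathbb E_{P^n}\phi\le\delta_n+e^{ny}\,\mathbb E_{Q^n}\phi.\tag{5}$$
Here $\delta_n$ is the $P^n$-probability that the log-likelihood ratio exceeds $ny$, as in Stein's lemma. Part (a) of the next lemma is the argument of Lai and Robbins.

**Lemma 4.6.** *Consider a uniformly good policy and a suboptimal arm $i$.*

*(a) $\liminf_T\mathbb E\min(n_{i,T},\log^2T)/\log T\ge1/D_i$.*

*(b) If $\nu_i(Z)>0$ and $\nu^*$ is not the point mass at 1, then almost surely a catastrophe is collected from arm $i$.*

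*Proof.* (a) Assume $D_i<y<y'$. Mixing a small mass at 1 into a near-minimizer gives $Q\succ\nu^*$ with $\mathrm{KL}(\nu_i,Q)<y$. Let $n=\lfloor\log T/y'\rfloor$. If $\nu_i$ is replaced by $Q$, arm $i$ becomes the only optimal arm. Markov's inequality then gives the event $\{n_{i,T}\le n\}$ probability $o(T^{\gamma-1})$ for every $\gamma>0$. By (5), its probability in the original instance tends to 0.

(b) Otherwise, for some $n$, the event $\{n_{i,\infty}\le n,\ X_{i,1},\dots,X_{i,n}\notin Z\}$ has positive probability. Let $Q$ be the equal mixture of the point mass at 1 and the law of $\max(X,X^*)$, for independent $X\sim\nu_i$ and $X^*\sim\nu^*$. Then $Q\succ\nu^*$ and
$$Q(dx)\ge\tfrac12\,\nu^*([0,x])\,\nu_i(dx).$$
The event therefore keeps a positive probability when $\nu_i$ is replaced by $Q$. On that dominated instance the regret is linear, a contradiction. ∎

**Proposition 4.7.** *Let $1<c<2$, and consider an instance with a runner-up. Every uniformly good $c$-safe policy satisfies*
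$$\liminf_{T\to\infty}\frac{\mathbb E\mathcal R_T}{\log T}\ge C^*+\theta\Delta_2\Psi(c),$$
*where $\Psi$ does not depend on the policy and*
$$\Psi(c)\ge2-c,\qquad\liminf_{c\downarrow1}\frac{\Psi(c)}{\log\frac1{c-1}}\ge\frac1{\tilde D}.$$
*Moreover, no uniformly good policy is 1-safe.*

*Proof.* The idea is that a very low reward of the best arm looks, for a long time, exactly like a catastrophe in another dominated instance.

**Step 1: safety limits second chances.** Let $J=\{x:\nu_2((x,1))>0\}$. For $x\in J$, let $\nu_2^x$ be $\nu_2$ conditioned on $(x,1]$. This law dominates $\nu_2$ and is not the point mass at 1.

Define $\phi_{n,x}(z_1,\dots,z_{n-1})$ as the probability that $n_{1,\infty}>n$ in the following situation. The rewards of arm 1 begin with $z_1,\dots,z_{n-1},x$, arm 2 has law $\nu_2^x$, and the other arms are unchanged.

Take any $Q\preceq\nu_2$. Consider the instance in which arm 2 has law $\nu_2^x$, and arm 1 returns $x$ with probability $1/n$ and a draw from $Q$ otherwise. It is dominated by arm 2, and $x$ is a catastrophe.

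In this instance, the number of catastrophes from arm 1 has mean at most $c$. It is at least 1 by Lemma 4.6(b). It is thus at least 2 with probability at most $c-1$. Two catastrophes occur on the event $\{X_{1,n}=X_{1,n+1}=x,\ n_{1,\infty}>n\}$, so
$$n^{-2}(1-1/n)^{n-1}\,\mathbb E_{Q^{n-1}}\phi_{n,x}\le c-1.\tag{6}$$

Let $\pi_n=\sup_{x\in J}\mathbb E_{\nu_1^{n-1}}\phi_{n,x}$. For $n=1$, (6) gives $\pi_1\le c-1$. If $\tilde D<y$, choose $Q\preceq\nu_2$ with $\mathrm{KL}(\nu_1,Q)<y$. Then (5) and (6) give
$$\pi_n\le\delta_{n-1}+3n^2e^{ny}(c-1).\tag{7}$$

**Step 2: the best arm is left waiting.** Return to the original instance and let
$$A_{n,t}=\{X_{1,n}<\hat a_2(t),\ n_{1,t}\le n\}.$$
Given $X_{1,n}=x\in J$ and $\hat a_2(t)>x$, the first $t$ rewards of arm 2 are independent with law $\nu_2^x$. The first $t$ rounds use no other reward of that arm. Hence
$$\mathbb P(A_{n,t})\ge(1-\pi_n)\int_J(1-F_2(x))^t\,\nu_1(dx)\ge(1-\pi_n)\frac{\theta-o(1)}t.$$
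The last step uses that $F_2\ge\nu_2([0,1))>0$ outside $J$, so that the omitted part of $w(t)$ is exponentially small.

By Lemma 4.1, two of these events intersect with probability at most $2/t^2$. For fixed $N$, it follows that
$$\mathbb P(n_{1,t}\le N)\ge\frac1t\Big(\theta\sum_{n\le N}(1-\pi_n)-o(1)\Big).\tag{8}$$

**Step 3: this cost adds to the cost of exploration.** Let $m_0=\lceil\log^2T\rceil$. Since $\Delta_2$ is the smallest positive gap,
$$\mathcal R_T\ge\sum_{i\ge2}\Delta_i\min(n_{i,T},m_0)+\Delta_2(T-n_{1,T}-Km_0)^+.$$
The positive part is at least the number of $t\in(Km_0+N,T]$ with $n_{1,t}\le N$. Apply Lemma 4.6(a) and (8), then let $N\to\infty$. This gives the stated bound with $\sum_n(1-\pi_n)$ in place of $\Psi(c)$.

Let $\Psi(c)$ be the infimum of this sum over uniformly good $c$-safe policies. The first term of the sum is at least $2-c$. For the limit, put $H=\log\frac1{c-1}$ and fix $\eta\in(0,1)$. As $c\downarrow1$, the last term of (7) tends to 0 uniformly over $n\le(1-\eta)H/y$. Since $\delta_n\to0$,
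$$\Psi(c)\ge(1-\eta-o(1))H/y.$$
Let $\eta\downarrow0$ and $y\downarrow\tilde D$. If $\tilde D=\infty$, there is nothing to prove.

**Step 4: the budget $c=1$.** Let $\nu_1$ be uniform, let $\nu_2$ have density $2(1-x)$, and let any other arms return 0. Take $Q=\nu_2$ in (6). Since $\nu_1\ll\nu_2$, all $\pi_n$ vanish. Almost surely, $X_{1,n}<\hat a_2(t)$ then implies $n_{1,t}\le n$. Therefore
$$\mathbb P(n_{1,t}\le t/2)\ge\mathbb P\big(\hat a_1(\lfloor t/2\rfloor)<\hat a_2(t)\big)\longrightarrow\tfrac15,$$
which contradicts uniform goodness. ∎

For a given instance, let $\Gamma_c$ be the infimum of $\limsup_T\mathbb E\mathcal R_T/\log T$ over uniformly good $c$-safe policies.

**Theorem 4.8.** *Let $K\ge2$.*

1. *For every $c>2$, one $c$-safe policy has $\mathbb E\mathcal R_T=(C^*+o(1))\log T$ on every dominated instance.*
2. *For $c<2$, no such policy exists. For $c\le1$, no $c$-safe policy is uniformly good.*
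3. *For every $c>1$, one $c$-safe policy has logarithmic regret on every dominated instance, and attains $C^*$ whenever $\theta=0$.*
4. *On an instance with a runner-up and $\theta>0$,*
$$\theta\Delta_2(2-c)\le\Gamma_c-C^*=O(2-c)\quad\text{as }c\uparrow2,\qquad\lim_{c\downarrow1}\frac{\Gamma_c-C^*}{\log\frac1{c-1}}=\frac{\theta\Delta_2}{\tilde D}.$$
*In particular, if $\tilde D<\infty$, then $\Gamma_c-C^*$ lies between two positive multiples of $\log\frac1{c-1}$ on all of $(1,2)$.*

*Proof.* For item 1, run TwoStrike with $h=0$ and $\epsilon=\min(1,c-2)$. Apply Propositions 4.3 and 4.5, and Lemma 4.6(a).

Item 2 follows from Proposition 4.7, since the instance of its Step 4 has $\theta=1/2$. That proposition also gives the lower bounds in item 4.

For $1<c\le2$, take $e^{-h}=\epsilon=(c-1)/2$. Proposition 4.5 gives item 3. Letting $c\downarrow1$ and then $d\uparrow\tilde D$ gives the upper bound in the limit of item 4.

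For $3/2<c<2$, take $\epsilon=(2-c)/2$ and toss a coin once. Use $h=\log4$ with probability $2(2-c)$, and $h=0$ otherwise. This mixture is $c$-safe by Proposition 4.3, and its excess constant is $O(2-c)$ by Proposition 4.5. ∎

None of these policies depends on the instance.

It is natural to ask whether dominance can be weakened to the criterion of MaRaB. Recall that $\mathrm{CVaR}_\alpha(X)=\max_{z\in[0,1]}\{z-\mathbb E(z-X)^+/\alpha\}$ (Rockafellar and Uryasev, 2002). The answer is negative, even if the same arm is best at every level $\alpha$.

**Proposition 4.9.** *There is a two-armed instance with the following properties.*

- *Arm 1 has the larger mean, and its $\mathrm{CVaR}_\alpha$ is at least that of arm 2 for every $\alpha\in(0,1]$.*
- *Both laws satisfy $F_i(z)\ge z/2$ on $[0,1]$.*
- *For every finite $c$, every $c$-safe policy has $\mathbb E\mathcal R_T\ge T^{1-o(1)}$ along a sequence of horizons.*

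*Proof.* Let $q_k=2^{-k!}$ for $k\ge2$, and $q_1=1-\sum_{k\ge2}q_k$. Put $y_k=q_{k+1}$ and $x_k=y_k-y_k^2/4$. Arm 2 returns $y_k$ with probability $q_k$. Arm 1 returns $x_k$ with probability $q_k/2$, and 1 with probability $1/2$.

Then $\Delta_2\ge1/4$ and $F_1\ge F_2/2$. Also $F_2(z)\ge z$, because $F_2\ge q_{k+1}=y_k$ on $[y_{k+1},y_k)$.

If $z>x_k$, then $q_{k+1}(z-y_{k+1})\ge y_k^2/4=y_k-x_k$. So for every $z$,
$$q_k(z-x_k)^+\le q_k(z-y_k)^++q_{k+1}(z-y_{k+1})^+.$$
Summing over $k$ gives $\mathbb E(z-X_{1,1})^+\le\mathbb E(z-X_{2,1})^+$ on $[0,1]$, which proves the CVaR comparison.

Now let arm 1 always return $x_k$, and give arm 2 the law $\nu_2^{x_k}$. This instance is dominated, and each pull of arm 1 is a catastrophe. With $N=\lceil2c\rceil$, a $c$-safe policy therefore has $\mathbb P(n_{1,\infty}\le N)\ge1/2$ on it.

In the original instance, the first $N$ rewards of arm 1 equal $x_k$ with probability $(q_k/2)^N$. Since $F_2(x_k)\le2q_{k+1}$, the first $T_k=1/(4q_{k+1})$ rewards of arm 2 exceed $x_k$ with probability at least $1/2$. Hence
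$$\mathbb P(n_{1,T_k}\le N)\ge\tfrac14(q_k/2)^N=T_k^{-o(1)},$$
and the regret bound follows. ∎

## 5 Worked examples

The constants are explicit when the laws are equivalent and $r=d\nu_2/d\nu_1$ is nonincreasing. For $Q\succeq\nu_1$ one has $Qr\le1$, so
$$\mathrm{KL}(\nu_2,Q)\ge\nu_2\log r-\log Qr\ge\mathrm{KL}(\nu_2,\nu_1).$$
Thus $D_2=\mathrm{KL}(\nu_2,\nu_1)$, and symmetrically $\tilde D=\mathrm{KL}(\nu_1,\nu_2)$. The cost of exploration and the cost of safety involve the divergence in opposite directions.

**A regular instance.** Let $\nu_1$ be uniform and let $\nu_2$ have density $2(1-x)$. Both satisfy the density condition of Galichet et al. with $A=1$. MIN nevertheless has linear regret, by the computation in Step 4 of Proposition 4.7. Here $\Delta_2=1/6$, $\theta=1/2$, $D_2=\log2-\frac12$ and $\tilde D=1-\log2$. Consequently
$$\Gamma_c=\frac1{6\log2-3}\approx0.863\quad(c>2),\qquad\Gamma_c\sim\frac{\log\frac1{c-1}}{12(1-\log2)}\quad(c\downarrow1).$$

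**An easy instance.** With probability $\eta$, each arm returns a uniform draw from $[0,1]$. Otherwise arm 1 is uniform on $[\frac23,1]$ and arm 2 on $[\frac13,\frac23]$. Then $\theta=1$. Comparing the masses of $[0,\frac23]$ shows that $C^*\to0$ as $\eta\to0$, while $\Gamma_c\ge(2-c)(1-\eta)/3$. Any budget below two can therefore multiply the regret constant by an arbitrarily large factor.

**Instances without a price.** One has $\theta=0$ for finitely supported laws. The same holds for Gaussian laws with a common variance, after an increasing map into $[0,1]$. On these instances every budget $c>1$ is compatible with the constant $C^*$.

## 6 Discussion and perspectives

The first contribution of this paper is a sharp threshold. Under stochastic dominance, optimal regret is compatible with a lifetime catastrophe budget just above twice that of MIN, and with no budget below twice that of MIN. The second contribution is the price of smaller budgets. It vanishes linearly at $c=2$ and diverges at $c=1$ with the constant $\theta\Delta_2/\tilde D$.

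Three questions remain open. Theorem 4.8 gives $\Gamma_2=C^*$, but does not say whether a 2-safe policy attains this infimum. The exact value of $\Gamma_c$ inside $(1,2)$ is also unknown. Finally, the safety guarantee holds at every horizon, whereas the regret bounds are asymptotic. The countable family of bets was chosen to keep the proofs short, and short horizons would call for a more economical test.
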